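# The Price of Local Information Sharing in Multi-Player Multi-Armed Walking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player multi-armed walking bandits, each player reaches only a changing subset of the arms, and players who pull the same arm earn nothing. The logarithmic regret guarantee stated by Xiong and Li for this model uses the arm sets of all players in every round. We ask how much is lost when these sets travel only $r$ hops and the arms move uniformly at random. On $d$-regular networks of large girth, with each arm reachable by two neighbors, we show that the regret is linear and determine its slope. For reshuffled arms, the optimal regret per player and round is $\Theta(r^{-4})$ when the means are evenly spaced, and $\Theta(r^{-3})$ for the worst means. For independently moving arms, these laws hold up to $r\approx\sqrt d$, and the decay is exponential afterwards. The lower bounds apply even to players who know the means, the network and the entire past. The upper bounds are attained by a decentralized algorithm whose matching rule uses only a ranking of the arms and never causes a collision.

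## 1 Introduction

Multi-player bandits describe $N$ players who repeatedly choose among $K$ arms and lose their reward when they collide. Xiong and Li (2022) introduced a variant, `MPMAB-WA`, in which the arms walk. The players are the vertices of a graph, player $i$ reaches only a set $\mathcal S_i(t)$ of arms at time $t$, and only neighbors can reach the same arm. One may think of base stations serving mobile users.

Although conflicts in this model are local, the proposed solution is global. The formulation lets a player send her arm set to her neighbors, but the main algorithm gives her the current sets of *all* players before every pull. Reward statistics can be forwarded slowly, since they stay valid. Arm sets expire when the arms move. On a large network, the natural improvement is therefore to share them only within a small radius $r$.

Worst-case lower bounds for distributed matching suggest that adversarial walks prevent this. They say nothing about uniformly random walks, which Xiong and Li use in their experiments. For random inputs, known correlation decay results would suggest a loss exponentially small in $r$.

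In this paper, we construct instances on which the loss follows a power law, and we find the exact exponent. The simplest one is a cubic network of large girth with one arm on each edge. The arms have evenly spaced means and are reshuffled in every round. Each player sees exactly three arms, and a collision-free assignment always exists. Nevertheless, every policy of radius $r$ has regret

$$\Omega(NT/r^4),$$

and our algorithm attains this order as $T\to\infty$.

The reason is a phase transition. The best $k$ arms form a random graph on the players, which becomes critical at one rank. Near that rank it contains long trees, and no local rule can assign all of their arms. We prove upper and lower bounds for every mean vector, which show that the regret is governed by the spread of the means over the roughly $N/r$ ranks around the critical one. The lower bound conditions on a three-legged tree and uses the reversibility of paths in a finite graph. The upper bound lets players in long components yield arms to their neighbors.

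## 2 Related Work

Multi-player bandits with full access to the arms are surveyed by Boursier and Perchet (2022). Changing availability is studied in sleeping bandits (Kleinberg, Niculescu-Mizil, and Sharma 2010) and in their extension to matching markets (Uba and Yamaguchi 2026). The lower bounds there measure the cost of learning. Ours persists when the means are known.

Each round of our problem is a distributed matching problem. On worst-case inputs, a $(1-\epsilon)$-approximate weighted matching can be found with radius polynomial in $1/\epsilon$ on bounded-degree graphs (Harris 2018). Lower bounds are due to Kuhn, Moscibroda, and Wattenhofer (2016) and, for regular graphs, to Khoury et al. (2025). The closest is the $\Omega(1/\epsilon)$ bound of Ben-Basat, Kawarabayashi, and Schwartzman (2018), who reverse the identifiers along the legs of a spider. Our proof also reverses legs. Here, however, the network and identifiers are known, and the obstructions must be found and counted inside a random input.

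On sparse random graphs with an independent weight on every edge, optimal matchings can be approximated locally (Gamarnik, Nowicki, and Swirszcz 2006). For maximum-size matchings of maximum weight, Enriquez et al. (2026) obtain an error exponentially small in the radius under a subcriticality condition. In walking bandits the weight belongs to the arm, so the problem is closer to minimal spanning trees. For those, Aldous, Bordenave, and Lelarge (2008) determine a different exponent, which relates excess cost to the fraction of changed edges. We know of no earlier tight power law in the radius for such a random assignment problem.

Some of our tools are standard. Assigning edges to endpoints underlies cuckoo hashing (Pagh and Rodler 2004). Halting the growth of components at a given diameter appears in distributed spanning tree algorithms (Garay, Kutten, and Peleg 1998) and in frozen percolation (van den Berg, de Lima, and Nolin 2012). For branching process duality and mass transport, see Lyons and Peres (2016).

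## 3 Problem Formulation

The players are the $N$ vertices of a known connected simple $d$-regular graph $\mathcal G$, with $d\ge3$. It has $M=dN/2$ edges and diameter $D$. We write $n=d-1$ and $[k]=\{1,\dots,k\}$. There are $K\le M$ arms, with i.i.d. rewards in $(0,1]$ and means $\mu_1>\dots>\mu_K$. Put $\mu_{K+1}=0$ and $\Delta_k=\mu_k-\mu_{k+1}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Walking Arms with Collisions.** In each round every arm sits on an edge of $\mathcal G$, and $\mathcal S_i(t)$ consists of the arms on the edges at $i$. The placement is drawn afresh in every round, independently of everything else, in one of two ways.

- *Shuffled walk:* the arms occupy distinct edges, uniformly at random.
- *Independent walk:* each arm picks a uniform edge, independently of the others.

A player pulls one arm of her set or stays idle. An arm is *collected* if exactly one player pulls it, and only collected arms pay. Remark 3 shows that idling is inessential in the main example.

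**Policy.** A policy has *radius $r$* if the action of player $i$ depends on the current placement only through the sets $\mathcal S_j(t)$ with $\operatorname{dist}(i,j)\le r$. It may depend arbitrarily on earlier rounds and on shared random bits. In the lower bound it may also depend on $\mu$.

**Regret.** The genie sees the whole placement and collects a feasible set of arms of largest total mean. The regret $R(T)$ is the expected difference between its reward and that of the players over $T$ rounds.

Let $H_k$ be the multigraph on the players whose edges are the arms in $[k]$, and let $\kappa_k$ be its number of tree components, including isolated vertices. In a connected multigraph on $m$ vertices, with loops allowed, the largest number of edges that can be assigned to distinct endpoints is $m-1$ for a tree and $m$ otherwise. So the largest number of arms of $[k]$ that can be collected is $N-\kappa_k$. Define the *deficit*

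$$Q_k=N-\kappa_k-\#\{\text{collected arms in }[k]\}\ge0 .$$

The feasible sets form a transversal matroid, so the greedy algorithm makes all deficits vanish at once. Summation by parts gives

$$\text{regret of one round}=\sum_{k=1}^K\Delta_k\,\mathbb E[Q_k].\tag{1}$$

## 4 The `MPMAB-WA-Local` Algorithm

### 4.1 Algorithm Overview

Let $r\ge3$, $\ell=\lfloor r/3\rfloor$ and $T_0=\lceil (d\log(2KT))^{1/3}T^{2/3}\rceil$.

**Exploration.** In each of the first $T_0$ rounds, a player with a nonempty set idles with probability $1/2$, and otherwise pulls a uniform arm of her set.

**Information Sharing.** In the next $D$ rounds, the players forward their reward sums and sample counts, one hop per round. They then hold the same empirical means, and rank the arms by these with a common tie-breaking rule.

**Exploitation.** In every later round, the players share their arm sets within radius $r$ and run `Yield2Match` with this ranking.

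### 4.2 `Yield2Match`

Number the arms according to the ranking. Call a connected multigraph *long* if it contains a simple path with $\ell$ edges, and *short* otherwise. An endpoint of arm $k$ is *rich for $k$* if its component in $H_{k-1}$ is long.

> **Algorithm 1: `Yield2Match`**
>
> 1. If neither endpoint of arm $k$ is rich for $k$, the arm is *shared*, and both endpoints are eligible for it.
> 2. If exactly one endpoint is rich, the arm is *reserved* for the other, who alone is eligible.
> 3. If both are rich, the arm is reserved for one of them by a fair coin. The endpoint of smaller index tosses this coin and sends it with her arm set.
> 4. A *block* is a component of the multigraph of shared arms. Each block scans, in ranking order, the arms for which its members are eligible. It keeps an arm if the kept arms can still be assigned to distinct eligible members.
> 5. The members follow the lexicographically first such assignment of the kept arms. Unassigned members idle.

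## 5 Performance Analysis

### 5.1 Collision Mitigation

A *seed born at $j$* is a long component of $H_j$ all of whose vertices lie in short components of $H_{j-1}$. It is *$k$-starved* if $j\le k$, it is a tree, and no arm of $[k]$ is reserved for any of its vertices.

**Lemma 1.** *For every placement and all coin values, `Yield2Match` can be executed with radius $3\ell$ and causes no collision. With the true ranking,*

$$Q_k\le\#\{k\text{-starved seeds}\}\le N/(\ell+1)\qquad\text{for all }k .$$

By (1), the rule loses $O(N/r)$ per round even on adversarial placements. On random placements it loses much less.

### 5.2 Regret Analysis

Let $\sigma=0$ for the shuffled walk and $\sigma=d^{-1/2}$ for the independent walk. Define

$$s_k=\frac{nk}{M},\qquad \varepsilon(s)=\min\{1,|s-1|\}+\sigma .$$

The critical rank corresponds to $s_k=1$. Let $b=1300r$, and let $\delta$ be the fraction of players whose ball of radius $b$ does not induce a tree. Our error term is

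$$\xi=\delta+d^{2b}/N .$$

For fixed $d$ and $r$, it tends to zero along any locally tree-like sequence of networks. We have not optimized the constants.

**Theorem 1.** *For both walks, every $\mu$, every $r\ge1$ and every $T$, each policy of radius $r$ satisfies*

$$R(T)\ge NT\Bigg(\frac{c}{r^3}\sum_{k:\,|s_k-1|\le1/2}\Delta_k\,e^{-Cr\varepsilon(s_k)}-\xi\Bigg).$$

**Theorem 2.** *For both walks, every $\mu$, every $r\ge3$ and every $T$, `MPMAB-WA-Local` satisfies*

$$R(T)\le NT\Bigg(\frac{C}{r^3}\sum_{k=1}^K\Delta_k\,e^{-cr\varepsilon(s_k)}+\xi\Bigg)+CN\big(d\log(2KT)\big)^{1/3}T^{2/3}+ND .$$

**Remark 1.** The two slopes agree rank by rank, up to the values of $c$ and $C$. The ranks omitted from Theorem 1 contribute only $Ce^{-cr}$ to the slope in Theorem 2. Informally, the critical graph has one tree of diameter about $r$ for every $r^3$ players. Each such tree forces the players to give up a good arm, and a substitute is available about $N/r$ ranks further down.

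## 6 Constructed Instances

Let $\rho_r(\mu)$ be the least regret per player that a policy of radius $r$ can achieve in one round when it knows $\mu$. Since placements are fresh, every policy of radius $r$ has $R(T)\ge NT\rho_r(\mu)$. Regular graphs of any degree $d\ge3$ and arbitrarily large girth exist (Erdős and Sachs 1963).

**Corollary 1.** *There is an absolute constant $C_0$ such that the following holds whenever $r\ge1$, the girth of $\mathcal G$ is at least $C_0r$, and $N\le K\le3N/2$. For the evenly spaced means $\mu_k=(K+1-k)/K$,*

$$c\,r^{-4}e^{-C\sigma r}\le\rho_r(\mu)\le C\,r^{-4}e^{-c\sigma r}.$$

*For the worst means,*

$$c\,r^{-3}e^{-C\sigma r}\le\sup_\mu\rho_r(\mu)\le C\,r^{-3}e^{-c\sigma r}.$$

*For $r\ge3$, `MPMAB-WA-Local` attains the upper bounds as $T\to\infty$ without knowing $\mu$.*

For the shuffled walk the rates are thus $\Theta(r^{-4})$ and $\Theta(r^{-3})$. For the independent walk they are the same while $r\le\sqrt d$.

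**Remark 2.** The case $r=1$ shows that no logarithmic guarantee for `MPMAB-WA` can hold on general networks if arm sets reach only neighbors. More strongly, there are 6-regular graphs whose girth and diameter are both $\Theta(\log N)$ (Lubotzky, Phillips, and Sarnak 1988). On these graphs the regret is linear for every $r\le cD$. The network-wide radius used by Xiong and Li is therefore necessary up to a constant factor, even for random walks.

**Remark 3.** Take the shuffled walk with $d=3$ and $K=M=3N/2$. Every player sees three arms, and the genie never idles. Forbidding idling preserves the lower bounds. It also preserves the upper bounds. Exploration can use uniform pulls, which collect each arm with probability $4/9$. `Yield2Match` leaves $Q_K$ players idle, and each spoils at most one reward by pulling an arbitrary arm. Since $s_K=2$, Lemma 2 below gives $\mathbb E[Q_K]\le N(Ce^{-cr}+\xi)$.

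## 7 Conclusion

We determined the cost of sharing arm sets locally when arms walk at random on regular networks of large girth. The cost is positive at every radius covered by Corollary 1, and it is set by the means near one critical rank. Our lower bound uses a fresh placement in each round, and both bounds use that each arm is reachable by two players. The rates for slow walks, for arms shared by larger cliques, and for networks with many short cycles are not determined here.

## References

- Aldous, D.; Bordenave, C.; and Lelarge, M. 2008. Near-minimal spanning trees: a scaling exponent in probability models. *Ann. Inst. H. Poincaré Probab. Statist.* 44(5).
- Ben-Basat, R.; Kawarabayashi, K.; and Schwartzman, G. 2018. Parameterized distributed algorithms. arXiv:1807.04900.
- van den Berg, J.; de Lima, B.; and Nolin, P. 2012. A percolation process on the square lattice where large finite clusters are frozen. *Random Structures & Algorithms* 40(2).
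- Boursier, E.; and Perchet, V. 2022. A survey on multi-player bandits. arXiv:2211.16275.
- Enriquez, N.; Liu, M.; Ménard, L.; and Perchet, V. 2026. Optimal matching under size priority. arXiv:2601.20502.
- Erdős, P.; and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12.
- Gamarnik, D.; Nowicki, T.; and Swirszcz, G. 2006. Maximum weight independent sets and matchings in sparse random graphs. *Random Structures & Algorithms* 28(1).
- Garay, J.; Kutten, S.; and Peleg, D. 1998. A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM J. Comput.* 27(1).
- Harris, D. 2018. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. arXiv:1807.07645.
- Khoury, S.; Purohit, M.; Schild, A.; and Wang, J. 2025. On the randomized locality of matching problems in regular graphs. arXiv:2510.19151.
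- Kleinberg, R.; Niculescu-Mizil, A.; and Sharma, Y. 2010. Regret bounds for sleeping experts and bandits. *Machine Learning* 80.
- Kuhn, F.; Moscibroda, T.; and Wattenhofer, R. 2016. Local computation: lower and upper bounds. *J. ACM* 63(2).
- Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8(3).
- Lyons, R.; and Peres, Y. 2016. *Probability on Trees and Networks.* Cambridge University Press.
- Pagh, R.; and Rodler, F. 2004. Cuckoo hashing. *J. Algorithms* 51(2).
- Uba, S.; and Yamaguchi, Y. 2026. Regret analysis of sleeping competing bandits. arXiv:2603.19700.
- Xiong, G.; and Li, J. 2022. Decentralized stochastic multi-player multi-armed walking bandits. arXiv:2212.06279.

## Appendix: Proofs of Main Results

**The tree model.** Let $\mathbb T$ be the $d$-regular tree, viewed as the universal cover of $\mathcal G$. Let $\mathcal V$ contain one lift of each player. Give the edges of $\mathbb T$ independent sets of *labels*: one uniform point of $(0,1]$ for the shuffled walk, and a unit-rate Poisson process on $(0,1]$ for the independent walk. A label $y\le K/M$ is a copy of arm $\lceil My\rceil$ and has its own fair coin. Larger labels are discarded. On $\mathcal G$, give arm $k$ an independent uniform label in $((k-1)/M,k/M]$. In both models, the arms in $[k]$ are the labels at most $k/M$.

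On any $B$ edges, the two models differ by at most $B^2/M$ in total variation. For the shuffled walk, add $M-K$ blank arms and compare sampling with and without replacement. For the independent walk, compare a Bernoulli and a Poisson variable of mean $B/M$ for each arm, at cost $(B/M)^2$ per arm. A ball of radius $b$ in $\mathbb T$ has at most $d^b$ edges. This gives the following principle.

> **Transfer.** Suppose each vertex has a $[0,1]$-valued statistic, given in both models by the same function of the labels and coins in its radius-$b$ ball whenever that ball is a tree in $\mathcal G$. Then the expected sums over the players and over $\mathcal V$ differ by at most $N\xi$.

We also use *mass transport*. If $m(x,v)\ge0$ satisfies $m(\gamma x,\gamma v)=m(x,v)$ for every deck transformation $\gamma$ of the cover, then

$$\sum_{x\in\mathcal V}\sum_{v\in\mathbb T}m(x,v)=\sum_{v\in\mathcal V}\sum_{x\in\mathbb T}m(x,v).\tag{2}$$

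Indeed, both sides equal $\sum_{x,v\in\mathcal V}\sum_\gamma m(x,\gamma v)$.

**Notations.** Let $\pi_0(p)$ and $\pi_1(p)$ be the probabilities that an edge of $\mathbb T$ has no label, respectively exactly one label, in $(0,p]$. They equal $1-p$ and $p$ for the shuffled walk, and $e^{-p}$ and $pe^{-p}$ for the independent walk. Put

$$w(p)=\pi_1(p)\pi_0(p)^{n-1},\qquad w_c=\frac1n\Big(1-\frac1n\Big)^{n-1}\ge\frac1{en}.$$

For $0\le w\le w_c$, let $q(w)\in[0,1/n]$ solve $q(1-q)^{n-1}=w$, and let $\lambda(w)=nq(w)$. We write $|A|$ for the number of vertices of a finite subtree $A$ of $\mathbb T$. If $A$ has $j$ edges, it has $(n-1)j+d$ boundary edges. Lemmas 3 and 4, proved in A.5, collect the estimates we need.

### A.1 Proof of Lemma 1

Fix $k$. Let $A$ be a component of the multigraph of shared arms in $[k]$, and let $j$ be the largest index of an arm in $A$, with $j=0$ if there is none. We claim that *$A$ is a component of $H_j$, and is either short or a seed born at $j$.*

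This is clear for $j=0$. Otherwise arm $j$ is shared, so its endpoints lie in short components of $H_{j-1}$. Every arm in a short component is shared, because the earlier components of its endpoints are subgraphs of that component. Hence the component of arm $j$ in $H_j$ consists of shared arms and is contained in $A$. It also contains $A$, which is connected and uses only arms in $[j]$. All its vertices lie in short components of $H_{j-1}$, so the claim follows.

*Locality.* By the claim with $k=K$, each block has diameter at most $2\ell-1$. Whether a vertex is rich is determined within distance $\ell$ of it, since its component either reaches that distance, and is long, or is visible in full. So radius $3\ell$ reveals to each player her block and the status of every arm touching it. The members of a block compute the same assignment, and different blocks are eligible for disjoint sets of arms. There are no collisions.

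*Deficit.* Regard each reserved arm as a loop at its owner. By the greedy property, the players collect $N-\kappa_k'$ arms of $[k]$, where $\kappa_k'$ counts the components $A$ above that are trees and own no reserved arm of $[k]$. If such an $A$ is a seed, it is $k$-starved.

Suppose instead that it is short. If some arm in $(j,k]$ touches $A$, let $i$ be the first one. Then $A$ is a component of $H_{i-1}$, so arm $i$ is shared or is reserved for a vertex of $A$. Both are impossible. Hence $A$ is a tree component of $H_k$.

It follows that $Q_k=\kappa_k'-\kappa_k$ is at most the number of $k$-starved seeds. Each seed has at least $\ell+1$ vertices. Seeds are disjoint, because the component of a vertex becomes long only once. ∎

### A.2 Proof of Theorem 1

Fix a round, and condition on the past and on all random bits. The placement keeps its law, and each player now applies a deterministic rule to the sets within distance $r$. Fix $k$ with $|s_k-1|\le1/2$. By (1) and $\sum_k\Delta_k\le1$, it suffices to prove

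$$\mathbb E[Q_k]\ge N\big(cr^{-3}e^{-Cr\varepsilon(s_k)}-\xi\big).\tag{3}$$

Each vertex of $\mathbb T$ applies the rule of the player it covers. It idles if that player's ball of radius $r+1$ is not a tree, if it sees two copies of one arm, or if its view cannot occur in $\mathcal G$. A copy is collected if exactly one endpoint of its edge pulls it.

Set $p=k/M$, $w=w(p)$, $q=q(w)$, $\lambda=nq$ and $L=2r+3$. *Clusters* are the components formed by the edges with at least one label in $(0,p]$. An edge is *open* if it has exactly one such label, which we call its arm. Let $g_v$ be the indicator that

- the cluster of $v$ is a tree of open edges with diameter at most $258L$, and
- $v$ is an endpoint of an uncollected arm of this cluster.

In $\mathcal G$, every component of $H_k$ contributes a nonnegative amount to $Q_k$, and a tree component contributes its number of uncollected arms. Thus $Q_k\ge\frac12\sum_vg_v$. Since $258L+1\le b$, the transfer principle applies. By Lemma 3, $\log(1/\lambda)\le(1-\lambda)/\lambda\le C\varepsilon(s_k)$. So (3) follows once we show, in the tree model, that

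$$\sum_{v\in\mathcal V}\mathbb E[g_v]\ge cNL^{-3}\lambda^{3L}.\tag{4}$$

**Step 1: conditioning on a tripod.** A *tripod* is an ordered triple of paths of length $L$, called legs, that start at a common center and are otherwise disjoint. Each vertex is the center of $(1-n^{-2})n^{3L}\ge\frac34n^{3L}$ tripods. Let $F_\tau$ be the event that the tripod $\tau$ lies in a finite cluster all of whose edges are open.

A given subtree with $j$ edges is such a cluster with probability $\pi_0(p)^dw^j$. In Bernoulli($q$) percolation it is a cluster with probability $(1-q)^dw^j$, and all clusters there are finite almost surely. Sum over the subtrees containing $\tau$. Since $\pi_0(p)^d\ge(1-\frac3{2n})^{n+1}\ge\frac1{64}$, we obtain

$$\mathbb P(F_\tau)=\Big(\frac{\pi_0(p)}{1-q}\Big)^dq^{3L}\ge\frac{q^{3L}}{64}.\tag{5}$$

Moreover, given $F_\tau$, the cluster has the law of the Bernoulli($q$) cluster of $\tau$ conditioned on $\tau$ being open.

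**Step 2: an arm of the tripod is lost.** Choose $\tau$ uniformly among the tripods centered in $\mathcal V$, and then sample the labels given $F_\tau$. We claim that some arm of $\tau$ is uncollected with probability at least $1/4$.

A *hanging branch* is an edge leaving $\tau$ together with everything beyond it. The event $F_\tau$ is an intersection of independent events: each edge of $\tau$ is open, and each hanging branch adds to the cluster only finitely many edges, all open. These pieces therefore remain independent given $F_\tau$. All edges of $\tau$ have one conditional law, and all hanging branches have another.

Consider a leg $P=(v_0,\dots,v_L)$, where $v_0$ is the center. Its middle edge is $v_{r+1}v_{r+2}$. The actions of these two vertices depend only on the edges of $P$ and on the branches hanging from $v_1,\dots,v_{L-1}$. The conditional law of these data depends neither on the other legs nor on which end of $P$ is the center. Let $\alpha(P)$ be the conditional probability that the outer endpoint $v_{r+2}$ collects the middle arm. With $\bar P$ the reversed path, we get

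$$\alpha(P)+\alpha(\bar P)\le1 .$$

The value $\alpha(P)$ depends only on the projection of $P$ to $\mathcal G$. Each leg of our random tripod projects to a uniform non-backtracking walk of length $L$ in $\mathcal G$, and reversal permutes these walks. Hence $\mathbb E[\alpha(P)]\le1/2$. Let $O$ be the number of the three middle arms collected by their outer endpoints. Then $\mathbb E[O]\le3/2$, so $\mathbb P(O\ge2)\le3/4$.

The part of $\tau$ within distance $r+1$ of the center has $3r+4$ players and $3r+3$ arms. If all these arms are collected, at most one of these players can collect a middle arm. So collecting every arm of $\tau$ requires $O\ge2$. This proves the claim.

**Step 3: the cluster is not too large.** Each vertex of $\tau$ has at most $n$ hanging branches. By Step 1 and Lemma 4(a), the conditional probability that the cluster extends farther than $128L$ from $\tau$ is at most

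$$(3L+1)\,nq\cdot\frac4{128L}\le\frac18 .$$

Otherwise its diameter is at most $258L$.

Let $W(\tau)$ be the number of open tripods $\tau'$ that share a vertex with $\tau$. Then $\mathbb E[W(\tau)\mid F_\tau]=\sum_{\tau'}q^{e(\tau'\setminus\tau)}$, where the sum is over all tripods meeting $\tau$, and $e(\cdot)$ counts edges. View $\tau'$ as an embedding of a fixed abstract tripod. Group the terms by the subtree $I$ that is mapped into $\tau$, together with its embedding.

- If $I$ is a path, possibly a single vertex, there are at most $(4L)^2$ choices for its ends, $4L$ for the image of the first end, and $3$ for the image of the second.
- Otherwise $I$ contains the center and part of each leg. There are at most $L^3$ choices for $I$, and $6$ embeddings.

Within a group, the remaining edges can be added one at a time. Each has at most $n$ possible images and contributes a factor $q$. Since $nq\le1$, each group contributes at most $1$. Thus $\mathbb E[W(\tau)\mid F_\tau]\le200L^3$, and $W(\tau)>3200L^3$ has conditional probability at most $1/16$.

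Combining this with Step 2, with probability at least $\frac14-\frac18-\frac1{16}=\frac1{16}$ the random tripod contains a vertex with $g_v=1$ and satisfies $W(\tau)\le3200L^3$.

**Step 4: counting.** For each open tripod $\tau$, let its center send mass $1/W(\tau)$ to every $v\in\tau$ with $g_v=1$. If $v$ lies on $m$ open tripods, each of them has $W\ge m$. So $v$ receives at most $g_v$. By (2) and (5),

$$\sum_{v\in\mathcal V}\mathbb E[g_v]\ge N\cdot\frac34n^{3L}\cdot\frac{q^{3L}}{64}\cdot\frac1{16}\cdot\frac1{3200L^3}.$$

This is (4). ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *With the true ranking, `Yield2Match` satisfies $\mathbb E[Q_k]\le N\big(Cr^{-3}e^{-cr\varepsilon(s_k)}+\xi\big)$ for every $k$.*

*Proof.* Put $p=k/M$ and $s=np$. Let $f_v=1/|A|$ if $v$ lies in a $k$-starved seed $A$, and $f_v=0$ otherwise. This statistic is determined within radius $3\ell$, and $Q_k\le\sum_vf_v$ by Lemma 1. In the tree model, define richness and seeds by ordering the arms by their labels. By transfer and $\ell\ge r/5$, it suffices to show that $\mathbb E[f_o]\le C\ell^{-3}e^{-c\ell\varepsilon(s)}$ for a vertex $o$ of $\mathbb T$.

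Fix a subtree $A\ni o$ with $j$ edges and diameter at least $\ell$. Suppose that $A$ is a $k$-starved seed, born at label $y\le p$. The arm with that label lies on every path of length $\ell$ in $A$, since no such path existed before. So there are at most $\ell$ choices for its edge. Each of the other $j-1$ edges has exactly one label below $y$, and no boundary edge has a label below $y$.

We next define a number $z(y)\le\pi_0(y)$ that bounds the probability of a necessary condition at one boundary edge. The condition involves only that edge and the subtree beyond it.

*Case 1: $\varepsilon(ny)\ge\varepsilon(s)/4$.* We require only that the edge has no label below $y$, and set $z(y)=\pi_0(y)$. By Lemma 3(b),

$$\pi_1(y)z(y)^{n-1}\le w_c\big(1-c\,\varepsilon(ny)^2\big).$$

*Case 2: $\varepsilon(ny)<\varepsilon(s)/4$.* Put $u=\min\{1,|s-1|\}$. Then $|ny-1|<u/4$ and $\sigma<u/3$. Since $s\ge ny$, this forces $s\ge1+u$. Hence $y_1=(1+u/2)/n$ and $y_2=(1+u)/n$ satisfy $y<y_1<y_2\le p$. Call a boundary edge *helpful* if

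- it has a label in $(y_1,y_2]$ whose coin favors the endpoint in $A$, and
- its outer endpoint starts an infinite path, leading away from $A$, whose edges all have a label at most $y_1$.

Both endpoints are rich for the arm in the first condition, so that arm is reserved for a vertex of $A$. A starved seed therefore has no helpful edge.

The second condition is the survival of a binomial branching process with mean $m=n(1-\pi_0(y_1))\le3/2$. For the shuffled walk, $m=1+u/2$. For the independent walk, $1/n\le\frac32\sigma^2\le u/6$, and so $m\ge1+u/2-\frac9{8n}\ge1+u/4$. The survival probability $\theta$ is positive and satisfies $\theta\ge1-e^{-m\theta}\ge m\theta-m^2\theta^2/2$. Thus $\theta\ge2(m-1)/m^2\ge2u/9$.

Given that the edge has no label below $y$, the first condition has probability at least $u/(8n)$, independently of the second. We may therefore take $z(y)=\pi_0(y)\big(1-\frac{u^2}{36n}\big)$. Since $\varepsilon(s)\le4u/3$,

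$$\pi_1(y)z(y)^{n-1}\le w_c\,e^{-u^2/72}\le w_c\big(1-c\,\varepsilon(s)^2\big).$$

In both cases, for a small absolute constant $c_1\le1/32$,

$$\pi_1(y)z(y)^{n-1}\le\tilde w(y):=w_c\Big(1-c_1\big(\varepsilon(ny)+\varepsilon(s)\big)^2\Big),\qquad\tilde w(y)\ge\frac{w_c}2\ge\frac1{2en}.$$

The conditions at different edges of $A$ and of its boundary are independent, and the labels on an edge have intensity one. Using $z(y)\le e^{-y}$, we get

$$\mathbb P(A\text{ is a }k\text{-starved seed})\le\ell\int_0^p\pi_1(y)^{j-1}z(y)^{(n-1)j+d}\,dy\le2e\ell\int_0^pn\,e^{-2ny}\,\tilde w(y)^j\,dy .$$

Divide by $|A|$ and sum over $A$. Lemma 3(a) gives $1-\lambda(\tilde w(y))\ge\sqrt{c_1}\,(\varepsilon(ny)+\varepsilon(s))$. Lemma 4(b) and the substitution $x=ny$ then yield

$$\mathbb E[f_o]\le C\ell^{-2}e^{-c\ell\varepsilon(s)}\int_0^\infty e^{-2x-c\ell\min\{1,|x-1|\}}\,dx\le C\ell^{-3}e^{-c\ell\varepsilon(s)}.\qquad∎$$

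It remains to account for learning. Let $\Lambda=\log(2KT)$. We may assume that $T>T_0+D$ and that $T/(d\Lambda)$ exceeds a large constant, since otherwise the theorem follows from $R(T)\le NT$.

Given the position of an arm, the set of either endpoint has expected size at most $d+1$. By Jensen's inequality, the arm is collected in an exploration round with probability at least $1/(4(d+1))$. These events are independent across rounds and independent of the rewards. By the Chernoff and Hoeffding bounds, with probability at least $1-2/T$ every arm has at least $T_0/(8(d+1))$ samples and an estimation error at most $\eta=C\sqrt{d\Lambda/T_0}$. On this event, the arm ranked $k$-th has mean at least $\mu_k-2\eta$.

The law of the placement is invariant under permutations of the arms. So the probability that `Yield2Match` collects the arm ranked $k$-th does not depend on the ranking. These probabilities sum to at most $N$. Using the estimated ranking in place of the true one therefore costs at most $2N\eta$ per round. The total cost of learning is at most $N(T_0+D)+2NT\eta+2N$. Together with (1) and Lemma 2, this proves Theorem 2. ∎

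### A.4 Proof of Corollary 1

If the girth $g$ exceeds $2b+1$, then $\delta=0$. Also $N\ge n^{\lfloor(g-1)/2\rfloor}$ and $n^2\ge d$. For any prescribed $C'$, a large $C_0$ thus ensures $\xi\le e^{-C'r}$ and $N\ge8r$. The term $\xi$ is then absorbed in all the bounds.

The numbers $s_k$ are equally spaced, with spacing in $[\frac4{3N},\frac2N]$, and $s_K>1$. For evenly spaced means, $\Delta_k=1/K$. At least $N/(8r)$ ranks satisfy $1-\frac1{2r}\le s_k\le1$, so Theorem 1 gives the lower bound. The upper bound follows from Lemma 2, (1) and

$$\sum_ke^{-cr\min\{1,|s_k-1|\}}\le Ke^{-cr}+C(1+N/r)\le CN/r .$$

For general means, the upper bound follows from $\sum_k\Delta_k\le1$. For the matching lower bound, choose means with $\Delta_k\ge1/2$ at $k=\lfloor M/n\rfloor$, where $|s_k-1|\le1/(4r)$. For $r\le2$, the upper bounds follow from $\rho_r\le1$. The last assertion follows from Theorem 2. ∎

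### A.5 Auxiliary Lemmas

**Lemma 3.**

*(a) For $0\le w\le w_c$, we have $\sqrt{1-w/w_c}\le1-\lambda(w)\le\sqrt{2(1-w/w_c)}$ and $\lambda(w)\ge w/(ew_c)$.*

*(b) For $0\le p\le1$ and $s=np$, we have $c\,\varepsilon(s)^2\le1-w(p)/w_c\le C\varepsilon(s)^2$. If $|s-1|\le1/2$, then $w(p)\ge3w_c/8$.*

*Proof.* For $0\le s\le n$, the value of $q(1-q)^{n-1}/w_c$ at $q=s/n$ is $\psi(s)=s\big(1+\frac{1-s}{n-1}\big)^{n-1}$. Bernoulli's inequality and $1+x\le e^x$ give

$$1-(1-s)^2\le\psi(s)\le se^{1-s}.\tag{6}$$

For $s\le1$, the right side is at most $\min\{1-(1-s)^2/2,\ es\}$. Taking $s=\lambda(w)$ proves (a).

For (b), the ratio $w(p)/w_c$ equals $\psi(s)$ for the shuffled walk. For the independent walk it equals $\beta se^{1-s}$, where

$$\beta=e^{-1}\Big(1+\frac1{n-1}\Big)^{n-1}\in\Big[1-\frac1n,\ e^{-1/(6n)}\Big].$$

Both claims now follow from (6) and the bound $1-se^{1-s}\ge c\min\{1,(s-1)^2\}$, valid for $s\ge0$. ∎

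**Lemma 4.** *Let $0<w\le w_c$, $q=q(w)$ and $\lambda=nq$.*

*(a) A branching process with Binomial$(n,q)$ offspring has height at least $h$ with probability $\theta_h\le4/(h+4)$.*

*(b) For $\ell\ge1$, summing over the finite subtrees $A$ of $\mathbb T$ that contain a fixed vertex $o$,*

$$\sum_{A\ni o,\ \operatorname{diam}A\ge\ell}\frac{w^{|A|-1}}{|A|}\le C\ell^{-3}e^{-(1-\lambda)\ell/2}.$$

*Proof.* We have $\theta_0=1$ and $\theta_{h+1}=\phi(\theta_h)$, where $\phi(x)=1-(1-qx)^n\le1-(1-x/2)^2=x-x^2/4$. Hence $1/\theta_{h+1}\ge1/\theta_h+1/4$, which proves (a).

Let $a_h=\theta_h-\theta_{h+1}$ be the probability of height exactly $h$. Since $\phi'\le\lambda\le1$, we have $a_{h+1}\le\lambda a_h$. In particular $a_h$ is nonincreasing, so $a_h\le\theta_{\lceil h/2\rceil}/(\lfloor h/2\rfloor+1)\le C(h+1)^{-2}$. It follows that

$$a_h\le\lambda^{h/2}a_{\lfloor h/2\rfloor}\le C\lambda^{h/2}(h+1)^{-2}.$$

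Let $A_o$ be the cluster of $o$ in Bernoulli($q$) percolation. The sum in (b) equals

$$(1-q)^{-d}\,\mathbb E\Big[\frac{\mathbf 1\{\operatorname{diam}A_o\ge\ell\}}{|A_o|}\Big],$$

and $(1-q)^{-d}\le8$. This settles $\ell=1$.

For $\ell\ge2$, let every vertex of a cluster $A$ of diameter at least $\ell$ send mass $1/|A|$ to each center of $A$. By (2), the expectation above is at most the probability that $o$ is a center of such a cluster. If $o$ is a center and the diameter is $m$, then two open edges at $o$ lead to branches of heights exactly $\lceil m/2\rceil-1$ and $\lfloor m/2\rfloor-1$. Since $dnq^2\le3/2$, the probability is at most

$$dnq^2\sum_{m\ge\ell}a_{\lceil m/2\rceil-1}\,a_{\lfloor m/2\rfloor-1}\le C\sum_{m\ge\ell}\frac{\lambda^{(m-2)/2}}{m^4}\le C\ell^{-3}e^{-(1-\lambda)\ell/2}.\qquad∎$$
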